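# The Curse of Dimensionality in Continuous Simulation Optimization: The Exact Exponent under Euclidean Envelopes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Du and Hong (2026) derived minimax lower bounds for continuous simulation optimization when the optimality gap lies between two polynomial envelopes. For widely separated envelopes of equal order $\alpha$ in the maximum norm, their bounds deteriorate exponentially with the dimension $d$. This paper finds the best possible base of that exponential for Euclidean envelopes. Let $\kappa>1$ be the $\alpha$-th root of the ratio of the envelope constants. Suppose that the envelopes and the noise level $\sigma$ are known, and that the optimum lies in a given ball whose threefold enlargement is feasible. For every fixed $\kappa$, the minimax number of simulations needed for a small expected error $\epsilon$ is
$$\Big(\frac{\kappa+\kappa^{-1}}{2}\Big)^{d+o(d)}\Big(\log\frac1\epsilon+\frac{\sigma^2}{\epsilon^2}\Big),$$
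uniformly in $\epsilon$ and $\sigma$. For bounded $\kappa$, the dependence on $d$ is polynomial exactly when $\kappa-1=O(\sqrt{\log d/d})$. For $\ell_p$ envelopes with $2\le p<\infty$, the threshold is $(\log d/d)^{1/p}$. The main tool is a ring-separator inequality with the optimal exponent, proved by localizing two copies of a distribution with antithetic Gaussian noise.

## 1 Introduction

In continuous simulation optimization (CSO), one maximizes a function of $d$ continuous variables using only noisy evaluations. Du and Hong (2026) study objectives whose optimality gap at $x$ lies between $\tilde M\|x-x^*\|_\infty^\beta$ and $M\|x-x^*\|_\infty^\alpha$. They explain the *variance dichotomy* between deterministic and stochastic CSO through a pair of lower bounds. When $\alpha=\beta$, these say that error $\epsilon$ requires budgets of order
$$3^d\log(1/\epsilon)\qquad\text{and}\qquad 2^d\sigma^2/\epsilon^2 .$$
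They conclude that dimension-free rates conceal a curse of dimensionality, and they leave open the gap between the lower and upper constants in the exponential rate.

The bases $3$ and $2$ come from their constructions, which need $\kappa=(M/\tilde M)^{1/\alpha}$ to exceed $80$ and $16$, respectively. Neither $\kappa$ nor the norm affects their rates in the budget, but both matter for the dependence on $d$. In particular, their numerical examples use the Euclidean norm, and converting between the two norms multiplies $\kappa$ by $\sqrt d$. We ask how far the dimension factors can be raised for Euclidean envelopes with a given $\kappa$.

Consider an objective whose gap lies between $\|x-x^*\|_2^2$ and $2\|x-x^*\|_2^2$, so that $\kappa=\sqrt2$. A new solution is certain to improve on the current one only if it is $\kappa$ times closer to $x^*$. Covering a ball at that resolution takes at least $\kappa^d\approx1.41^d$ points. We show that the true factor is $(3/\sqrt8)^{d+o(d)}$, with base about $1.06$, at both poles of the dichotomy. In general the base is
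$$\Gamma(\kappa)=\frac{\kappa+\kappa^{-1}}2 .$$
For quadratic envelopes this is the ratio of the arithmetic and geometric means of $M$ and $\tilde M$. The result assumes known parameters and some room to sample around the optimum. It counts simulations and places no limit on other computation.

The lower bound hides the optimum on a sphere. The harder part is to show that no other construction does better. Our algorithm keeps a set of candidate optima and simulates a solution that is close to some candidates and more than $\kappa$ times as far from others. Whatever the response, one of the two groups is eliminated. After a few steps the candidate set has no useful structure, so we need a geometric inequality for arbitrary sets. We prove that, to leading exponential order, none is harder to split than the sphere.

### 1.1 Literature Review

Lower bounds under envelope-type conditions were given by Locatelli and Carpentier (2018) and, with explicit dependence on the variance, by Du and Hong (2026). Tree-search methods achieve exponential or nearly exponential convergence without noise (Munos 2011, Bartlett et al. 2019). Their guarantees depend on the number of near-optimal cells per level, which is at least $\kappa^d$ in the worst case. Under smoothness and strong concavity the dependence on $d$ is polynomial (see Shamir 2013). Su et al. (2026) prove an exponential lower bound for deterministic algorithms in the related problem of finding a nondegenerate stationary point, when the condition number is at least $6$.

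The closest work on narrow envelopes concerns convex optimization with erroneous function values (Belloni et al. 2015, Singer and Vondrák 2015, Risteski and Li 2016). The last two papers hide a direction by concentration of measure, and our lower bound uses the same device. In view of their results, hardness for errors somewhat above $d^{-1/2}$ is to be expected. These papers study when polynomially many queries suffice for classes of convex functions. Moran and Nesterova (2025) study the limiting accuracy with which a point can be located from approximate distance queries. To our knowledge, the exact exponent for Euclidean envelopes had not been determined for any $\kappa>1$.

Our upper bound draws on three existing ideas. Discarding a fraction of the consistent hypotheses is the halving principle (Littlestone 1988). Ring separators were introduced for nearest-neighbor search by Indyk and Motwani (1998), and Indyk (2001) used coordinate separators for the maximum norm. Refining a distribution through Gaussian observations is stochastic localization (Eldan 2013, El Alaoui and Montanari 2022), and Eldan et al. (2020) build couplings from a shared driving noise. What is new here is the antithetic argument of Lemma 3 and the sharp inequality it gives in Proposition 2.

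Section 2 sets up the problem, and Section 3 states three lemmas. Sections 4 and 5 give the lower bound and the matching geometric inequality. Section 6 combines them and treats other norms, and Section 7 concludes. The E-Companion contains all proofs.

## 2 Problem Formulation

Let $d\ge2$, let $\|\cdot\|$ be a norm on $\mathbb R^d$ with closed unit ball $B$, and let $\mathcal X$ be a closed set containing $3B$. We consider the problem $\max_{x\in\mathcal X}y(x)$, where $y$ is measurable and a simulation at $x$ returns $Y(x)=y(x)+\varepsilon(x)$.

**Assumption 1.** Given $x$, the noise $\varepsilon(x)$ is independent of the past and satisfies $\mathbb E e^{t\varepsilon(x)}\le e^{t^2\sigma^2/2}$ for all real $t$, where $\sigma\ge0$.

### 2.1 Shape Constraint

Dividing $y$ and $\sigma$ by $\tilde M$, we normalize the lower envelope constant to one.

**Assumption 2.** There is $x^*\in B$ such that
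$$\|x-x^*\|^\alpha\le y(x^*)-y(x)\le(\kappa\|x-x^*\|)^\alpha\qquad\text{for all }x\in\mathcal X .$$

As in Du and Hong (2026), continuity is not required away from $x^*$, and our hard objectives may have jumps. Corollary 1 returns to their domain $[0,1]^d$.

### 2.2 CSO Algorithms

An algorithm with budget $n$ chooses $x_1,\dots,x_n$ and a recommendation $\hat x$ in $\mathcal X$. Each choice is a measurable function of the earlier observations and of independent random variables. The algorithm may use the norm, $\alpha$, $\kappa$, $\sigma$ and the target error.

### 2.3 Minimax Budget

Let $N=N(\epsilon,\sigma)$ be the smallest budget with which some algorithm achieves $\mathbb E[y(x^*)-y(\hat x)]\le\epsilon$ on every problem satisfying Assumptions 1 and 2. We compare it with
$$W=\log(1/\epsilon)+\sigma^2/\epsilon^2 .$$

Throughout, $\alpha>0$ and $\bar\kappa>1$ are fixed, $1<\kappa\le\bar\kappa$, and $0<\epsilon\le8^{-\alpha-1}$. Unless stated otherwise, the positive constants $c$ and $C$ depend only on $\alpha$ and $\bar\kappa$. Their values may change from line to line. The main exponent and its error term are
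$$H=d\log\Gamma(\kappa),\qquad \Xi=(H+\log d)^{3/4}(\log d)^{1/4}.$$
Note that $\Xi\ge\log d$, that $\Xi=o(d)$, and that $cd(\kappa-1)^2\le H\le Cd(\kappa-1)^2$.

## 3 Three Preliminary Lemmas

### 3.1 Two Lemmas That Reduce CSO to Geometry

The first two lemmas hold for every norm. If the distance from each point to a random optimum is almost always predictable within a factor slightly below $\kappa$, then the objective can report the prediction and reveal nothing.

**Lemma 1.** *Let $\kappa_0=\kappa e^{-1/d}\ge1$ and $0<q\le1/4$. Suppose that a random vector $U\in B$ and a measurable function $a:\mathbb R^d\to[1/(2\kappa),\infty)$ satisfy*
$$\mathbb P\big(a(x)\le\|x-U\|\le\kappa_0a(x)\big)\ge1-q\qquad\text{for every }x\in\mathbb R^d .$$
*Then $N\ge d^{-C}q^{-1}W$. This holds even if the noise is known to be $\mathcal N(0,\sigma^2)$.*

The proof, in Section A.1, follows the plan of Du and Hong (2026). It uses hitting times of nested regions for the first term of $W$ and a change of measure for the second.

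For the converse we need two notions. Let $\rho_0=1/(16\bar\kappa)$.

**Definition 1.** A nonempty finite set $S\subset B$ is *spread* if no closed ball of radius $\rho_0$ centered at a point of $S$ contains more than half of $S$. A *$(q,\gamma)$-ring* for $S$ is a pair $x\in3B$, $r\ge0$ such that both
$$\{z\in S:\|z-x\|\le r\}\qquad\text{and}\qquad\{z\in S:\|z-x\|\ge\kappa r+\gamma\}$$
have at least $q|S|$ elements. We call these the inner and outer sets.

A set is *$\zeta$-separated* if its pairwise distances are at least $\zeta$.

**Lemma 2.** *Let $0<q\le1/2$, $0<\gamma\le1/4$ and $\zeta=\gamma/(4\bar\kappa)$. If every spread, $\zeta$-separated subset of $B$ has a $(q,\gamma)$-ring, then*
$$N\le(d/\gamma)^C\,q^{-1}\log(2/q)\,W .$$

The proof is in Section A.2.

### 3.2 A Lemma on Antithetic Localization

Now let the norm be Euclidean. For a distribution $\nu$, write $m(\nu)$ for its mean and $s(\nu)^2=\mathbb E_{z\sim\nu}\|z-m(\nu)\|^2$. We measure the separation of two distributions by
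$$\Phi_\lambda(\nu,\nu')=\|m(\nu)-m(\nu')\|^2-\lambda\,\big(s(\nu)+s(\nu')\big)^2 .$$
The next lemma raises $\lambda$ at a controlled cost in density.

**Lemma 3.** *Let $\nu,\nu'$ be distributions on a $\zeta$-separated set $S\subset B$, where $0<\zeta\le1$. Let $\lambda\ge0$ and $\theta>0$, and put*
$$h=\frac{\theta^2}{d},\qquad b=\frac{h}{(1+\sqrt{2h})^2},\qquad\lambda_+=(1+h)(\lambda+b).$$
*There is a random pair $(\nu_+,\nu_+')$ of distributions on $S$ with the following properties.*

1. *$\mathbb E\nu_+=\nu$ and $\mathbb E\nu_+'=\nu'$.*
2. *$\mathbb E\,\Phi_{\lambda_+}(\nu_+,\nu_+')\ge\Phi_\lambda(\nu,\nu')$.*
3. *For every $L>0$, we have $\mathbb E\,\nu_+\{z:\nu_+(z)>e^k\nu(z)\}\le2e^{-L}$, and likewise for $\nu_+'$, where*
$$k=\tfrac12\big((1+1/d)\theta+\sqrt{2L}\big)^2+\log I,\qquad I=2+2d\log(4/\zeta).$$

Each new distribution is the posterior after one Gaussian observation. Giving the two observations opposite noise usually pushes the posterior means apart. It can fail to do so only if one of the means moves a long way, and then independent noise suffices. These observations are devices of the proof and consume no simulation budget. Section A.3 gives the details.

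## 4 Lower Bound under Euclidean Envelopes

Let $U$ be uniform on the unit sphere. Unless the cosine of the angle between $x$ and $U$ exceeds $\rho$ in absolute value, $\|x-U\|^2$ lies between $(1-\rho)(1+\|x\|^2)$ and $(1+\rho)(1+\|x\|^2)$. The envelopes can absorb this variation when $(1+\rho)/(1-\rho)=\kappa^2$. The exceptional event then has probability about $(1-\rho^2)^{d/2}=\Gamma(\kappa)^{-d}$. Section B makes this precise and applies Lemma 1.

**Proposition 1.** *For the Euclidean norm, if $H\ge3+\log\bar\kappa$, then $N\ge d^{-C}e^HW$.*

## 5 A Matching Ring-Separator Inequality

On a sphere, a cap and its antipode form the two sides of a ring. A general set need not contain any antipodal points, so we construct the two sides with Lemma 3.

An elementary calculation produces a ring from any pair of distributions with $\Phi_\lambda>0$ at $\lambda=\Gamma(\kappa)^2-1$. For small $h$, each application of Lemma 3 multiplies $1+\lambda$ by about $e^h$, and it multiplies the densities by at most about $e^{hd/2}$. Reaching the required $\lambda$ therefore costs a density factor of about $\Gamma(\kappa)^d$. Section C proves the resulting statement.

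**Proposition 2.** *Let the norm be Euclidean, $\gamma=\rho_0^4/(384d^2)$ and $\zeta=\gamma/(4\bar\kappa)$. Every spread, $\zeta$-separated subset of $B$ has a $(q,\gamma)$-ring with $q=e^{-H-C\Xi}$.*

For fixed $\kappa$, the coefficient of $H$ cannot be lowered, because Lemma 2 would then contradict Proposition 1.

## 6 Overall Bounds and the Variance Dichotomy

### 6.1 Euclidean Envelopes

Lemma 2 and Proposition 2 give an upper bound on $N$, in which the factor $(d/\gamma)^C\log(2/q)$ is absorbed into $e^{C\Xi}$. Together with Proposition 1, this proves the main result.

**Theorem 1.** *Under Assumptions 1 and 2 with the Euclidean norm and $3B\subseteq\mathcal X$, for all $\sigma\ge0$ and $0<\epsilon\le8^{-\alpha-1}$,*
$$d^{-C}e^{H}\,W\ \le\ N\ \le\ e^{H+C\Xi}\,W,$$
*where the lower bound requires $H\ge3+\log\bar\kappa$. In particular:*

1. *For fixed $\kappa>1$, we have $N=\Gamma(\kappa)^{d+o(d)}W$, uniformly in $\epsilon$ and $\sigma$.*
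2. *For a bounded sequence $\kappa=\kappa_d>1$, the quantity $\sup_{\epsilon,\sigma}N/W$ is bounded by a polynomial in $d$ if and only if $\kappa_d-1=O(\sqrt{\log d/d})$.*

Thus every fixed ratio $M/\tilde M>1$ brings a curse of dimensionality, and both poles of the dichotomy carry the same base. For small $\sigma$, the two terms of $W$ balance at a budget of $\Gamma(\kappa)^{d+o(d)}\log(1/\sigma)$.

The same base governs the asymptotic constants on the cube when the optimum is away from the boundary.

**Corollary 1.** *Fix $\kappa>1$ and $\sigma\ge0$. Let $N^\square$ be the minimax budget for Euclidean envelopes on $\mathcal X=[0,1]^d$ with $x^*\in[1/4,3/4]^d$. Then $\liminf_{\epsilon\to0}N^\square/W$ and $\limsup_{\epsilon\to0}N^\square/W$ are both $\Gamma(\kappa)^{d+o(d)}$.*

For this class, the best constant $b_0$ in a noiseless error bound $e^{-b_0n}$ is therefore $\Gamma(\kappa)^{-d+o(d)}$. The best asymptotic constant multiplying $(\sigma^2/n)^{1/2}$ is $\Gamma(\kappa)^{d/2+o(d)}$. These are the Euclidean counterparts of the constants $3^{-d}$ and $2^{d/2}$ of Du and Hong (2026).

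### 6.2 Other Norms

Lemmas 1 and 2 also show how the onset of the curse depends on the norm.

**Theorem 2.** *Let Assumptions 1 and 2 hold with $3B\subseteq\mathcal X$, $\sigma\ge0$ and $0<\epsilon\le8^{-\alpha-1}$.*

1. *For the $\ell_p$ norm with $2\le p<\infty$, put $G=d(\kappa-1)^p$. Then $N\le d^Ce^{CG}W$. If $G\ge C$, then also $N\ge d^{-C}e^{cG}W$. The constants may depend on $p$.*
2. *For the maximum norm and fixed $\kappa<3$, we have $N\le d^CW$, where $C$ may depend on $\kappa$.*
3. *For fixed $\kappa>3$, all sufficiently large $d$ and every norm, we have $N\ge d^{-C}\big((\kappa-1)/2\big)^dW$.*

Hence $\ell_p$ envelopes permit a polynomial budget exactly when $\kappa-1=O((\log d/d)^{1/p})$. For any fixed $\kappa\in(1,3)$, the problem is polynomial in the maximum norm and exponential in the Euclidean norm. Section D proves Corollary 1 and Theorem 2.

## 7 Conclusion

For Euclidean envelopes of equal order, with known parameters and room to sample around the optimum, the dimension factor in both minimax lower bounds can be raised to $((\kappa+\kappa^{-1})/2)^d$ and no further, up to subexponential factors. We have not determined whether $e^{C\Xi}$ can be replaced by a polynomial, or whether an optimum on the boundary of the cube changes the base. Our algorithm also manipulates a very large candidate set, and attaining the same budget with comparable running time remains open.

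## References

Arias-de-Reyna, J., K. Ball, R. Villa. 1998. Concentration of the distances in finite dimensional normed spaces. *Mathematika* 45.

Bartlett, P. L., V. Gabillon, M. Valko. 2019. A simple parameter-free and adaptive approach to optimization under a minimal local smoothness assumption. *ALT*. arXiv:1810.00997.

Belloni, A., T. Liang, H. Narayanan, A. Rakhlin. 2015. Escaping the local minima via simulated annealing: Optimization of approximately convex functions. *COLT*.

Du, J., L. J. Hong. 2026. Understanding the variance dichotomy in continuous simulation optimization: A minimax lower bound perspective. arXiv:2604.13965.

El Alaoui, A., A. Montanari. 2022. An information-theoretic view of stochastic localization. *IEEE Transactions on Information Theory* 68.

Eldan, R. 2013. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geometric and Functional Analysis* 23.

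Eldan, R., D. Mikulincer, A. Zhai. 2020. The CLT in high dimensions: Quantitative bounds via martingale embedding. *Annals of Probability* 48.

Gromov, M., V. D. Milman. 1987. Generalization of the spherical isoperimetric inequality to uniformly convex Banach spaces. *Compositio Mathematica* 62.

Indyk, P. 2001. On approximate nearest neighbors under $\ell_\infty$ norm. *Journal of Computer and System Sciences* 63.

Indyk, P., R. Motwani. 1998. Approximate nearest neighbors: Towards removing the curse of dimensionality. *STOC*.

Littlestone, N. 1988. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning* 2.

Locatelli, A., A. Carpentier. 2018. Adaptivity to smoothness in X-armed bandits. *COLT*.

Moran, S., E. Nesterova. 2025. Reconstruction and secrecy under approximate distance queries. *NeurIPS*.

Munos, R. 2011. Optimistic optimization of a deterministic function without the knowledge of its smoothness. *NeurIPS*.

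Risteski, A., Y. Li. 2016. Algorithms and matching lower bounds for approximately-convex optimization. *NeurIPS*.

Shamir, O. 2013. On the complexity of bandit and derivative-free stochastic convex optimization. *COLT*.

Singer, Y., J. Vondrák. 2015. Information-theoretic lower bounds for convex optimization with erroneous oracles. *NeurIPS*.

Su, H., L. Zhang, J. Zhao. 2026. First-order optimization under uniform nondegeneracy: Geometry, computation, and information. arXiv:2609.06946.

---

# E-Companion

## A Proofs in Section 3

### A.1 Proof of Lemma 1

**Part I: a masking function.** Put $\tau=1/(16\kappa d)$ and
$$\phi(x)=\begin{cases}\kappa_0a(x)+2\tau,&\|x\|\le4\kappa d,\\ \|x\|+2,&\|x\|>4\kappa d.\end{cases}$$
Then $\phi\ge1/4$. We say that $x$ *exposes* $u\in B$ if the following fails:
$$\|x-u\|+2\tau\le\phi(x)\le\kappa\big(\|x-u\|-2\tau\big).\tag{1}$$

Suppose first that $\|x\|>4\kappa d$. Since $\kappa-1\ge1/d$, we have $\kappa(\|x\|-2)\ge\|x\|+2$. So $x$ exposes no point of $B$.

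Suppose next that $\|x\|\le4\kappa d$. We have $(\kappa-\kappa_0)a(x)\ge1/(4d)\ge2\tau(1+\kappa)$, so (1) holds whenever $a(x)\le\|x-u\|\le\kappa_0a(x)$. Therefore $x$ exposes $U$ with probability at most $q$. In particular (1) holds for some $u$, which gives $\phi(x)\le\kappa(\|x\|+1)\le5\kappa^2d$.

**Part II: the objective functions.** Let $U_0,\dots,U_{J-1}$ be independent copies of $U$. Put $R_j=\tau^j/2$, $v_0=0$ and $v_{j+1}=v_j+R_jU_j$. Define nested regions by $\mathcal Z_0=\mathbb R^d$ and
$$\mathcal Z_{j+1}=\{x\in\mathcal Z_j:\ (x-v_j)/R_j\text{ exposes }U_j\}.$$
Set
$$f(x)=\begin{cases}R_j\,\phi\big((x-v_j)/R_j\big),&x\in\mathcal Z_j\setminus\mathcal Z_{j+1},\ 0\le j<J,\\ \|x-v_J\|,&x\in\mathcal Z_J.\end{cases}$$
We have $v_J\in B$ and $\|v_J-v_{j+1}\|\le2\tau R_j$. Hence (1) gives $\|x-v_J\|\le f(x)\le\kappa\|x-v_J\|$ everywhere. So $y=-f^\alpha$ satisfies Assumption 2 with $x^*=v_J$. Outside $\mathcal Z_J$, its optimality gap is at least $(R_{J-1}/4)^\alpha$.

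**Part III: the variance-independent term.** Condition on the algorithm's random variables and on the sequence of Gaussian noise terms. Regard the recommendation as query $n+1$, repeated forever afterwards. Let $t_j\le\infty$ be the time of the first query in $\mathcal Z_j$, so that $1=t_0\le t_1\le\dots\le t_J$.

For $j<J$, let $f_j$ equal $f$ outside $\mathcal Z_j$ and $R_j\phi((x-v_j)/R_j)$ on $\mathcal Z_j$. This benchmark depends only on $U_0,\dots,U_{j-1}$, and it agrees with $f$ outside $\mathcal Z_{j+1}$. The runs on $-f^\alpha$ and $-f_j^\alpha$ therefore make the same queries up to and including time $t_{j+1}$. In particular, $t_j$ is determined by $U_0,\dots,U_{j-1}$, and $t_{j+1}$ is determined by $U_0,\dots,U_j$.

Let $n_0=\lfloor1/(2q)\rfloor\ge1/(4q)$. The event $t_{j+1}<t_j+n_0$ requires one of $n_0$ specified queries of the benchmark run to expose $U_j$ after rescaling. Its conditional probability given $U_0,\dots,U_{j-1}$ is thus at most $n_0q\le1/2$. So the number of indices $j$ with $t_{j+1}\ge t_j+n_0$ stochastically dominates a $\mathrm{Binomial}(J,1/2)$ variable. It follows that $t_J\ge1+n_0J/2$ with probability at least $1/2$.

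If $n<n_0J/2$, the recommendation lies outside $\mathcal Z_J$ on this event. The expected error, averaged over the $U_j$, is then at least $\frac12(\tau^{J-1}/8)^\alpha$. Take the largest $J$ for which this quantity exceeds $\epsilon$. Since $\epsilon\le8^{-\alpha-1}$, we have $J\ge1$ and $J\ge c\log(1/\epsilon)/\log d$. Therefore
$$N\ge\frac{c\,\log(1/\epsilon)}{q\log d}.\tag{2}$$

**Part IV: the variance-dependent term.** Let $\sigma>0$. Use Part II with $J=1$ and with $R_0$ replaced by $R=4(8\epsilon)^{1/\alpha}\le1/2$. Let $\mathbb P_u$ be the law of the run when $U_0=u$. Let $\mathbb P_\circ$ be its law for the benchmark objective $-(R\phi(x/R))^\alpha$.

Outside $\mathcal Z_1$ the gap is at least $8\epsilon$. An algorithm with expected error at most $\epsilon$ therefore has $\mathbb P_u(\hat x\in\mathcal Z_1)\ge7/8$ for every $u$. By Part I, the average of $\mathbb P_\circ(\hat x\in\mathcal Z_1)$ over $U_0$ is at most $q\le1/4$. The inequalities of Pinsker and Jensen give $\mathbb E\,\mathrm{KL}(\mathbb P_\circ\|\mathbb P_{U_0})\ge1/2$.

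The two objectives differ only on $\mathcal Z_1$, and there by at most $(5\kappa^2dR)^\alpha$. Under $\mathbb P_\circ$, the expected number of queries in $\mathcal Z_1$, averaged over $U_0$, is at most $nq$. The chain rule for Gaussian observations yields
$$\frac12\le\frac{nq\,(5\kappa^2dR)^{2\alpha}}{2\sigma^2}.$$
Hence $N\ge d^{-C}q^{-1}\sigma^2/\epsilon^2$. Averaging this with (2) proves the lemma. ∎

### A.2 Proof of Lemma 2

**Part I: one stage.** Suppose that $x^*\in v+RB$. We show how to halve $R$. Put $F(x)=R^{-\alpha}y(v+Rx)$. This function satisfies the envelopes of Assumption 2 with some maximizer $u^*\in B$, and its noise level is $\sigma R^{-\alpha}$.

Choose $\tau=c\gamma^{\max\{\alpha,1\}}$ so that
$$(t+\gamma/2)^\alpha\ge t^\alpha+8\tau\qquad\text{for }0\le t\le4.\tag{3}$$
To *evaluate* $x$ means to compute a fresh sample mean $\hat F(x)$, with a sample size fixed in Part II. Call the stage *successful* if all its evaluations have error at most $\tau$.

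Let $S_0$ be a maximal $\zeta$-separated subset of $B$. Then $|S_0|\le(3/\zeta)^d$, and some $z^*\in S_0$ lies within $\zeta$ of $u^*$.

Evaluate $0$ and form the guesses $g=\hat F(0)+i\tau$ for $i=0,\dots,\lceil\bar\kappa^\alpha/\tau\rceil$. For each guess, start from $S=S_0$ and repeat the following until $S$ is empty.

- If $S$ is not spread, take a ball of radius $\rho_0$, centered in $S$, that contains more than half of $S$. Add its center to a shortlist and delete its points from $S$.
- If $S$ is spread, take a $(q,\gamma)$-ring $(x,r)$, evaluate $x$, and put $t=\kappa r+\gamma/4$. Delete the outer set if $g-\hat F(x)\le t^\alpha+4\tau$. Otherwise delete the inner set.

Finally, evaluate all shortlisted points. Among these points and $0$, let $\hat u$ have the largest estimate. The new center is $v+R\hat u$.

Every iteration deletes at least a fraction $q$ of $S$, so each guess takes at most $1+q^{-1}\log|S_0|$ iterations. Whatever the observations, the stage makes at most $K=(d/\gamma)^C/q$ evaluations.

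Now suppose that the stage is successful. Since $0\le F(u^*)-F(0)\le\bar\kappa^\alpha$, some guess satisfies $|g-F(u^*)|\le\tau$. Consider a ring used for this guess. Its outer set is nonempty, so $t\le4$.

- If $z^*$ is in the inner set, then $F(u^*)-F(x)\le(\kappa r+\kappa\zeta)^\alpha\le t^\alpha$. Hence $g-\hat F(x)\le t^\alpha+2\tau$, and the outer set is deleted.
- If $z^*$ is in the outer set, then $F(u^*)-F(x)\ge(\kappa r+\gamma-\zeta)^\alpha\ge t^\alpha+8\tau$ by (3). Hence $g-\hat F(x)\ge t^\alpha+6\tau$, and the inner set is deleted.

So $z^*$ can leave $S$ only when a point within $\rho_0$ of it is shortlisted. That point is within $\rho_0+\zeta\le1/(8\bar\kappa)$ of $u^*$, and its gap is at most $8^{-\alpha}$. By (3), the gap of $\hat u$ is at most $8^{-\alpha}+2\tau\le4^{-\alpha}$. The lower envelope gives $\|\hat u-u^*\|\le1/2$.

**Part II: all stages.** Put $R_j=2^{-j}$, and let $J$ be the least integer with $2(3\bar\kappa R_J)^\alpha\le\epsilon$. Starting from $v_0=0$, run stages $j=0,\dots,J-1$ with center $v_j$ and radius $R_j$, and recommend $v_J$. We always have $\|v_{j+1}-v_j\|\le R_j$. So every query in stage $j$ has norm at most $(2-2R_j)+3R_j\le3$ and is feasible.

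Put $\delta_j=2^{-(\alpha+1)(J-j)}$. In stage $j$, let each evaluation average
$$1+\big\lfloor2\sigma^2R_j^{-2\alpha}\tau^{-2}\log(2K/\delta_j)\big\rfloor$$
observations. By Assumption 1 and a union bound, the stage fails with probability at most $\delta_j$.

If no stage fails, then $\|v_J-x^*\|\le R_J$. If stage $j$ is the first to fail, then $\|v_J-x^*\|\le3R_j$. The expected error is therefore at most
$$(\kappa R_J)^\alpha+\sum_{j<J}\delta_j(3\kappa R_j)^\alpha\le2(3\bar\kappa R_J)^\alpha\le\epsilon .$$
The number of observations is at most
$$KJ+CK\sigma^2\tau^{-2}R_J^{-2\alpha}\sum_{i\ge1}4^{-\alpha i}\big(\log(2K)+i\big).$$
Since $J\le C\log(1/\epsilon)$ and $R_J^\alpha\ge c\epsilon$, the lemma follows. ∎

### A.3 Proof of Lemma 3

**Part I: construction.** Write $m=m(\nu)$. Partition $S$ into the set $\{\|z-m\|<\zeta/2\}$, which has at most one point, and the shells
$$\tfrac\zeta2(1+1/d)^{i-1}\le\|z-m\|<\tfrac\zeta2(1+1/d)^i,\qquad i\ge1 .$$
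Since $\|z-m\|\le2$, at most $I$ parts are nonempty.

Draw $z\sim\nu$ and let $Q$ be the index of its part. Put $r=\mathbb E[\|z-m\|^2\mid Q]^{1/2}$ and $u=(z-m)/r$. If $r=0$, let $u$ be a fixed unit vector. Then
$$z-m=ru,\qquad\mathbb E[\|u\|^2\mid Q]=1,\qquad\|u\|\le1+1/d,\qquad\mathbb Er^2=s(\nu)^2 .$$
Let $w=\theta u+g$, where $g$ is a standard Gaussian vector independent of $z$. Define $\nu_+$ as the conditional law of $z$ given $(Q,w)$.

Define the primed objects from $\nu'$ in the same way, with $z$, $z'$ and $(g,g')$ independent. We will take either $g'=-g$ or $g'$ independent of $g$. In both cases $\nu_+$ is a function of $(Q,w)$ alone, and $\nu_+'$ is a function of $(Q',w')$ alone. Their marginal laws do not depend on the choice, and property 1 holds.

**Part II: the spreads contract.** The posterior mean has no larger mean squared error than a linear estimate. Hence
$$\mathbb E[s(\nu_+)^2\mid Q]\le\mathbb E\Big[\Big\|ru-\frac{r\theta}{d+\theta^2}\,w\Big\|^2\,\Big|\,Q\Big]=\frac{r^2}{1+h}.$$
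The same bound holds for the primed objects. Note that $Q'$ is independent of $(z,g)$, and $Q$ is independent of $(z',g')$. Minkowski's inequality, applied conditionally on $(Q,Q')$, therefore gives under either coupling
$$\mathbb E\big(s(\nu_+)+s(\nu_+')\big)^2\le\frac{\mathbb E(r+r')^2}{1+h}.\tag{4}$$

**Part III: the means separate.** Let $\Delta=m(\nu_+)-m=\mathbb E[ru\mid Q,w]$, and define $\Delta'$ likewise. Both have mean zero. By the tower property,
$$\mathbb E[\langle\Delta,w\rangle\mid Q]=\mathbb E[\langle ru,w\rangle\mid Q]=\theta r .$$
Substituting $g=w-\theta u$ and using the Cauchy–Schwarz inequality, we get
$$\mathbb E[\langle\Delta,g\rangle\mid Q]\ge\theta r-\theta\,\mathbb E[\|\Delta\|^2\mid Q]^{1/2}.$$
Take $g'=-g$ and add the primed inequality. The left sides sum to $\mathbb E[\langle\Delta-\Delta',g\rangle\mid Q,Q']$. Another use of Cauchy–Schwarz, with $\mathbb E\|g\|^2=d$, gives
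$$r+r'\le h^{-1/2}\,\mathbb E[\|\Delta-\Delta'\|^2\mid Q,Q']^{1/2}+\mathbb E[\|\Delta\|^2\mid Q]^{1/2}+\mathbb E[\|\Delta'\|^2\mid Q']^{1/2}.$$

Let $X^2$ and $Z^2$ be the values of $\mathbb E\|\Delta-\Delta'\|^2$ under the antithetic and independent couplings, respectively. Then $Z^2=\mathbb E\|\Delta\|^2+\mathbb E\|\Delta'\|^2$. Taking $L^2$ norms in the last display gives
$$\big(\mathbb E(r+r')^2\big)^{1/2}\le h^{-1/2}X+\sqrt2\,Z\le b^{-1/2}\max\{X,Z\}.$$
Choose the coupling that attains the maximum. Since $\Delta-\Delta'$ has mean zero, this bound and (4) yield
$$\begin{aligned}\mathbb E\,\Phi_{\lambda_+}(\nu_+,\nu_+')&\ge\|m-m'\|^2+\Big(b-\frac{\lambda_+}{1+h}\Big)\mathbb E(r+r')^2\\&=\|m-m'\|^2-\lambda\,\mathbb E(r+r')^2 .\end{aligned}$$
Finally, $\mathbb E(r+r')^2\le(s(\nu)+s(\nu'))^2$ and $\lambda\ge0$. This proves property 2.

**Part IV: the densities.** Let $\varphi$ be the standard Gaussian density on $\mathbb R^d$, and let $\psi$ be the joint density of $(Q,w)$. At the drawn point $z$, Bayes' formula gives
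$$\frac{\nu_+(z)}{\nu(z)}=\frac{\varphi(w-\theta u)}{\psi(Q,w)}=\exp\Big(\frac{\theta^2\|u\|^2}2+\theta\langle u,g\rangle\Big)\cdot\frac{\varphi(w)}{\psi(Q,w)} .$$
The variable $\langle u,g\rangle$ exceeds $(1+1/d)\sqrt{2L}$ with probability at most $e^{-L}$. The last factor has mean at most $I$, so it exceeds $Ie^L$ with probability at most $e^{-L}$. Outside these two events the ratio is at most $e^k$.

Because $\nu_+$ is the conditional law of $z$, the probability that the ratio exceeds $e^k$ equals the expectation in property 3. The same argument applies to $\nu_+'$. ∎

## B Proof of Proposition 1

Since $d\log\kappa\ge H\ge1$, we have $\kappa_0=\kappa e^{-1/d}\ge1$. Let $U$ be uniform on the unit sphere, and put
$$\rho=\frac{\kappa_0^2-1}{\kappa_0^2+1},\qquad a(x)=\sqrt{(1-\rho)(1+\|x\|^2)}\ \ge\ \frac1\kappa .$$
If $|\langle x,U\rangle|\le\rho\|x\|$, then $2|\langle x,U\rangle|\le\rho(1+\|x\|^2)$. This gives $a(x)\le\|x-U\|\le\kappa_0a(x)$.

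For a unit vector $v$, the variable $1-\langle v,U\rangle^2$ has the $\mathrm{Beta}((d-1)/2,1/2)$ law. Its distribution function at $t\in(0,1]$ is at most $t^{(d-1)/2}$, because
$$\int_0^ts^{\frac{d-3}2}(1-s)^{-\frac12}\,ds=t^{\frac{d-1}2}\int_0^1s^{\frac{d-3}2}(1-ts)^{-\frac12}\,ds\le t^{\frac{d-1}2}\int_0^1s^{\frac{d-3}2}(1-s)^{-\frac12}\,ds .$$
Now $1-\rho^2=\Gamma(\kappa_0)^{-2}$ and $\Gamma(\kappa_0)\ge e^{-1/d}\Gamma(\kappa)$. Therefore
$$\mathbb P\big(|\langle x,U\rangle|>\rho\|x\|\big)\le\Gamma(\kappa_0)^{-(d-1)}\le\bar\kappa\,e^{1-H}\le1/4 .$$
Lemma 1 with $q=\bar\kappa e^{1-H}$ completes the proof. ∎

## C Proof of Proposition 2

Let $\mu$ be the uniform distribution on the given set $S$, and put $\gamma_1=12\gamma=\rho_0^4/(32d^2)$.

**Part I: the initial pair.** Since $S$ is spread, two independent draws from $\mu$ are more than $\rho_0$ apart with probability at least $1/2$. Hence $s(\mu)^2\ge\rho_0^2/4$. So the covariance matrix $\Sigma$ of $\mu$ has a unit eigenvector $v$ with eigenvalue at least $\rho_0^2/(4d)$.

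Let $\nu_0$ and $\nu_0'$ have densities $1\pm\frac12\langle v,z-m(\mu)\rangle$ with respect to $\mu$. These densities lie in $[0,2]$, and the two means differ by $\Sigma v$. Thus
$$\Phi_0(\nu_0,\nu_0')\ge\big(\rho_0^2/(4d)\big)^2=2\gamma_1 .$$

**Part II: iteration.** Put
$$\bar H=H+\log d,\qquad\eta=(\log d/\bar H)^{1/4}\le1,\qquad\theta^2=\eta^2\bar H .$$
Then $\Xi=\eta\bar H$ and $\log d=\eta^2\theta^2$. Since $\bar H\le Cd$, we also have $h=\theta^2/d\le C\eta^2$ and $1/d\le C\eta$.

Apply Lemma 3 repeatedly with this $\theta$, starting from $\lambda_0=0$. This produces a martingale $(\nu_t,\nu_t')$ and deterministic numbers $\lambda_t$ with $\mathbb E\,\Phi_{\lambda_t}(\nu_t,\nu_t')\ge2\gamma_1$. Writing $\omega=(1+\sqrt{2h})^2$, we have
$$\lambda_t=b\sum_{i=1}^t(1+h)^i\ge\frac{(1+h)^t-1}{\omega}.$$
Let $T=\lceil2\omega\log\Gamma(\kappa)/\log(1+h)\rceil$. By Bernoulli's inequality,
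$$\lambda_T\ge\frac{\Gamma(\kappa)^{2\omega}-1}{\omega}\ge\Gamma(\kappa)^2-1=\frac{(\kappa-\kappa^{-1})^2}4.\tag{5}$$
Moreover, $\log(1+h)\ge h/(1+h)$ gives
$$T\le1+\frac{2H}{\theta^2}(1+C\eta)\le Cd .$$

**Part III: the cost in density.** Put $\gamma_2=\gamma_1/(4\bar\kappa^2)$ and $L=\log\big(300T/(\gamma_1\gamma_2)\big)$. Both $L$ and $\log I$ are at most $C\log d=C\eta^2\theta^2$. The number $k$ in Lemma 3 therefore satisfies $k\le\frac12\theta^2(1+C\eta)$, and
$$Tk\le H+C\eta H+C\theta^2\le H+C\Xi.\tag{6}$$

Let $D_t=\{z:\nu_t(z)>e^k\nu_{t-1}(z)\}$. This set is known at time $t$, so the martingale property gives $\mathbb E\nu_T(D_t)=\mathbb E\nu_t(D_t)\le2e^{-L}$. Outside $D_1\cup\dots\cup D_T$ we have $\nu_T\le2e^{Tk}\mu$. The same holds for the primed sequence. Hence
$$\xi=\nu_T\{\nu_T>2e^{Tk}\mu\}+\nu_T'\{\nu_T'>2e^{Tk}\mu\}$$
has mean at most $4Te^{-L}$. By Markov's inequality, $\mathbb P(\xi>\gamma_2/18)<\gamma_1/4$.

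On the other hand, $\Phi_{\lambda_T}(\nu_T,\nu_T')$ is at most $4$ and has mean at least $2\gamma_1$. So it is at least $\gamma_1$ with probability at least $\gamma_1/4$. We can therefore fix an outcome $(\nu,\nu')$ of $(\nu_T,\nu_T')$ with
$$\Phi_{\lambda_T}(\nu,\nu')\ge\gamma_1,\qquad\xi\le\gamma_2/18.\tag{7}$$

**Part IV: the ring.** Write $m,s$ and $m',s'$ for the means and spreads of $\nu$ and $\nu'$. By symmetry we may assume $s\le s'$. From (5) and (7),
$$\|m-m'\|^2\ge(\kappa-\kappa^{-1})^2s^2+\gamma_1 .$$
Define
$$x=m+\frac s\kappa\cdot\frac{m-m'}{\|m-m'\|}.$$
Since $s\le1$, we have $\|x\|\le2$. Also,
$$\|x-m'\|^2=\big(\|m-m'\|+s/\kappa\big)^2\ge\kappa^2s^2+\gamma_1 .$$
Consequently,
$$A:=\mathbb E_\nu\|z-x\|^2=(1+\kappa^{-2})s^2,\qquad\mathbb E_{\nu'}\|z-x\|^2=\|x-m'\|^2+s'^2\ge\kappa^2A+\gamma_1 .$$

For a random variable $V\in[0,9]$, Markov's inequality applied to $V$ and to $9-V$ shows that each of the events $V\le\mathbb EV+\gamma_2$ and $V\ge\mathbb EV-\gamma_2$ has probability at least $\gamma_2/9$. Put $r^2=A+\gamma_2$. Because $(\kappa^2+1)\gamma_2\le\gamma_1/2$, we obtain
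$$\nu\{\|z-x\|\le r\}\ge\frac{\gamma_2}9,\qquad\nu'\Big\{\|z-x\|^2\ge\kappa^2r^2+\frac{\gamma_1}2\Big\}\ge\frac{\gamma_2}9 .$$
On the second set, $\kappa r\le\|z-x\|\le3$, and hence $\|z-x\|-\kappa r\ge\gamma_1/12=\gamma$.

By (7), the inner and outer sets of $(x,r)$ each have $\mu$-measure at least $\gamma_2e^{-Tk}/36$. By (6), this is at least $e^{-H-C\Xi}$. ∎

## D Proofs in Section 6

### D.1 Proof of Corollary 1

Let $R=1/12$. For $v\in[1/4,3/4]^d$, the ball $v+3RB$ lies in the cube. Replacing $y$ by $R^{-\alpha}y(v+R\,\cdot)$ multiplies $\epsilon$ and $\sigma$ by $R^{-\alpha}$, which changes $W$ only by an additive constant. The lower bound follows from Theorem 1 by taking $v$ to be the center of the cube.

For the upper bound, take a finite $R/(2\kappa)$-net inside $[1/4,3/4]^d$. Estimate $y$ on it to within $(R^\alpha-(R/2)^\alpha)/2$, with total failure probability at most $\epsilon/(2(\kappa\sqrt d)^\alpha)$. For fixed $d$ and $\sigma$, this takes $O(1+\sigma^2\log(1/\epsilon))=o(W)$ observations.

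Failure contributes at most $\epsilon/2$ to the expected error. Otherwise the point $v$ with the largest estimate has gap at most $R^\alpha$, so $x^*\in v+RB$. Now apply Theorem 1 with target error $\epsilon/2$. ∎

### D.2 Proof of Theorem 2

Write $\delta=\kappa-1$ and $\kappa_0=\kappa e^{-1/d}$.

**Part 1, lower bound.** We use the concentration inequality of Gromov and Milman (1987), with the short proof of Arias-de-Reyna et al. (1998). Let $U$ be uniform on $B$.

If compact sets $A,A'\subset B$ are at distance at least $t\le2$, Clarkson's inequality places $(A+A')/2$ inside $(1-(t/2)^p)^{1/p}B$. The Brunn–Minkowski inequality then gives
$$\mathbb P(U\in A)\,\mathbb P(U\in A')\le e^{-2d(t/2)^p/p}.$$
Let $m_x$ be the median of $\|x-U\|$. Applying this to level sets of $\|x-\cdot\|$ yields
$$\mathbb P\big(\big|\|x-U\|-m_x\big|\ge t\big)\le4e^{-2d(t/2)^p/p}.$$

Comparing volumes gives $m_x\ge1/2$. If $G$ is large enough, then $\log\kappa_0\ge\delta/(2\bar\kappa)$. Take $t=(1-\kappa_0^{-1/2})/2\ge c\delta$ and $a(x)=m_x/\sqrt{\kappa_0}$. Then $[m_x-t,m_x+t]\subseteq[a(x),\kappa_0a(x)]$, and Lemma 1 applies with $q=4e^{-cG}$.

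**Part 1, upper bound.** Put $\gamma=3^{1-p}\rho_0/(8d)$. We construct a set $\mathcal D\subset2B$ with $|\mathcal D|\le Cde^{CG}$ and the following property. Whenever $z,z'\in B$ and $\|z-z'\|>\rho_0$, some $x\in\mathcal D$ satisfies, possibly after exchanging $z$ and $z'$,
$$\|z'-x\|\ge\kappa\|z-x\|+2\gamma.\tag{8}$$

Define $C_1$ by $3^{1-p}\rho_0(C_1/2)^{1/p}=6$. If $C_1\delta^p>1$, let $\mathcal D$ be a $\rho_0/(4\bar\kappa)$-net of $B$ with at most $C^d\le e^{CG}$ points. The net point nearest to $z$ satisfies (8).

Otherwise let $k=\lceil C_1G\rceil\le d$, and split the coordinates into $\lceil d/k\rceil$ blocks of size at most $k$. Let $\mathcal D$ consist of the vectors in $2B$ that are supported on one block and have entries in $k^{-1/p}\mathbb Z$. By Hölder's inequality, the absolute values of the corresponding integers sum to at most $2k$. Hence $|\mathcal D|\le d\,2^k\binom{3k}{k}\le d\,16^k$.

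The restriction $w$ of $z-z'$ to some block has $\|w\|\ge\rho_0(k/(2d))^{1/p}$. Round the entries of $w/\|w\|$ away from zero to obtain $x\in\mathcal D$. For $s\ge0$ and $p\ge2$, the function $t\mapsto|t+s|^p-|t-s|^p$ has derivative
$$p(p-1)\int_{t-s}^{t+s}|v|^{p-2}\,dv\ \ge\ 2ps^{p-1}.$$
Since $x_i$ has the sign of $w_i$, summing over coordinates gives
$$\big(\|z+x\|^p-\|z'+x\|^p\big)+\big(\|z'-x\|^p-\|z-x\|^p\big)\ge2p\sum_i|x_i|^{p-1}|w_i|\ge2p\|w\| .$$
All four distances are at most $3$. So, from one of the points $\pm x\in\mathcal D$, the distances to $z$ and $z'$ differ by at least $3^{1-p}\|w\|\ge\max\{6\delta,4\gamma\}$. Multiplying the smaller distance by $\kappa$ adds at most $3\delta$, which proves (8).

In (8), round $\|z-x\|$ up to a multiple $r$ of $\gamma/\bar\kappa$. Then $z$ is an inner point and $z'$ an outer point of $(x,r)$ with margin $\gamma$. At most $C|\mathcal D|/\gamma$ pairs $(x,r)$ arise in this way.

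In a spread set, at least half of all ordered pairs of points are more than $\rho_0$ apart. So for some $(x,r)$, the product of the inner and outer fractions is at least $c\gamma/|\mathcal D|$. This is a $(c\gamma/|\mathcal D|,\gamma)$-ring, and Lemma 2 gives the claim.

**Part 2.** As in Indyk (2001), we separate along a single coordinate. Let $\mu$ be uniform on a spread set, and put $\gamma=(3-\kappa)\rho_0/8$ and $q_j=(4d)^{-j}/2$ for $j\ge1$. Let $l_{ij}$ be the least number with $\mu(z_i\le l_{ij})\ge q_j$. Let $u_{ij}$ be the greatest number with $\mu(z_i\ge u_{ij})\ge q_j$.

The boxes $P_j=\prod_i[l_{ij},u_{ij}]$ increase with $j$, and $\mu(P_j)\ge1-2dq_j$. Let $2w_j$ be the longest side of $P_j$. Since $\mu(P_1)\ge3/4$ and the set is spread, we have $\rho_0/2\le w_j\le1$. Hence $w_{j+1}\le w_j+\gamma$ for some $j\le\lceil1/\gamma\rceil$.

Take a coordinate $i$ attaining $w_j$, and put $r=w_{j+1}$. Let $x_i=u_{ij}+r$, and let $x$ agree with the center of $P_{j+1}$ in all other coordinates.

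- Points of $P_{j+1}$ with $z_i\ge u_{ij}$ are within $r$ of $x$. They have mass at least $q_j-2dq_{j+1}=q_j/2$.
- Points with $z_i\le l_{ij}$ have mass at least $q_j$. Their distance from $x$ is at least $2w_j+r\ge3r-2\gamma\ge\kappa r+\gamma$.

So $(x,r)$ is a $(d^{-C},\gamma)$-ring, and Lemma 2 applies.

**Part 3.** Let $U$ be uniform on $B$, and put $a(x)=(\|x\|+1)/\kappa_0$. Then $\|x-U\|\le\kappa_0a(x)$ always holds. The event $\|x-U\|<a(x)$ is possible only if $\kappa_0a(x)-2<a(x)$, that is, only if $a(x)<2/(\kappa_0-1)$. Comparing volumes, its probability is at most
$$\Big(\frac{2}{\kappa_0-1}\Big)^d\le C\Big(\frac{2}{\kappa-1}\Big)^d .$$
For large $d$ this is below $1/4$, and Lemma 1 applies. ∎
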